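# Hardness of Nonconvex $\ell_{1\text{-}2}$ Total Variation Denoising: The Convex Model Is Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_{1\text{-}2}$ regularizer has a closed-form proximal step, which has been used to accelerate total variation (TV) denoising. The resulting solvers aim only at critical points. We determine, up to a universal constant, how close an efficient solver can come to a global minimizer. Let $\lambda$ be the regularization parameter and $\alpha\in(0,1]$ the weight of the subtracted $\ell_2$-norm. Deleting that norm gives a convex model whose solution is within root-mean-square error $\sqrt8\,\alpha\lambda$ of every minimizer. We prove that coming within $\alpha\lambda/300$ of any minimizer is NP-hard, on the ordinary pixel grid and with the identity data term. Both bounds also hold for the quadratic penalty model, for every penalty parameter. We then extend the result to objective values. Accuracy $\varepsilon$ per pixel costs a factor $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ in running time, and a factor $2^{\Omega(1/\varepsilon)}$ is necessary under Gap-ETH.

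## I. Introduction

Variational denoising of an image $y\in\mathbb R^d$ balances a data term against a penalty on the discrete gradient $Dx$. Lou, Zeng, Osher and Xin [2] proposed the model

$$\min_x\ \frac12\|x-y\|_2^2+\lambda\sum_p\phi\big((Dx)_p\big),\qquad \phi(w)=\|w\|_1-\alpha\|w\|_2, \tag{1}$$

where $p$ ranges over the pixels and $0<\alpha\le1$. The case $\alpha=1$ is the $\ell_{1\text{-}2}$ total variation. The same regularizer has since been used for segmentation [5] and Poisson denoising [6].

Although $\phi$ is neither convex nor separable, its proximal step has a closed form [1], [3], [4]. Yao, Kwok and Guo [1] extended this formula to matrices, where it remains exact. For total variation, they replaced (1) by

$$\min_{x,W}\ \frac12\|x-y\|_2^2+\lambda\sum_p\phi(W_p)+\frac\mu2\|W-Dx\|_2^2 \tag{2}$$

and alternated between $x$ and $W$. Each block can be minimized exactly, but this does not certify a global minimum. Since (1) is itself a proximal step, one may hope that a better algorithm solves it, or at least solves (2).

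Existing lower bounds leave this hope open. The closest is due to Ouyang and Yates [7], who proved that exact $\ell_{1\text{-}2}$ regularized least squares is NP-hard. They store an instance of Partition in the sensing matrix. The hardness results for separable concave penalties [8] and truncated quadratic penalties [9] also use a freely chosen matrix. The result for the Potts energy in [10] uses discrete labels and freely chosen data costs. Problems (1) and (2) offer none of this freedom. Their operators are fixed, their weights are uniform, and their only input is $y$.

In this paper, we prove the following for all $\alpha$, $\lambda$ and $\mu$.

- The best root-mean-square distance to a minimizer that can be guaranteed in polynomial time lies between $\alpha\lambda/300$ and $\sqrt8\,\alpha\lambda$, unless P = NP. The upper bound is achieved by ignoring the nonconvex term.
- Under Gap-ETH, the running time for objective error $\varepsilon\lambda^2d$ is exponential in $1/\varepsilon$. This is tight up to a logarithm in the exponent.

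To our knowledge, even the NP-hardness of solving (1) or (2) exactly was not known. For (1) with $\lambda\le0.02$, which includes the smallest value tested in [1], our hard images take values in $[0,1]$.

The main idea is that a large jump in one direction nearly linearizes the $\ell_2$-norm at a pixel. Along a thin bright curve, the regularizer therefore acts like a convex one-dimensional penalty. Where the curve branches forward, $\phi$ forces a choice between the two branches. We connect these choices into an exact-cover problem.

Several standard ideas are also used. The logical layout follows planar satisfiability and tiling reductions [11], [12], [13]. The passage from a quadratic-size planar instance to a lower bound in $1/\varepsilon$ follows Marx [14]. Choosing the data to cancel prescribed subgradients is a known way to build test instances [17].

Section II reviews the closed form and the complexity assumptions. Section III proves the bounds on the distance to a minimizer. Section IV extends them to the objective value, and Section V concludes.

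**Notation:** Images have size $n\times n$, and $d=n^2$. The vectors $e_1,e_2$ point east and north, and $p+e_1,p+e_2$ are the *forward neighbors* of $p$. We set $(Dx)_p=(x_{p+e_1}-x_p,\ x_{p+e_2}-x_p)$, where differences that leave the image are zero. Thus $\|D\|\le\sqrt8$. We write $\mathrm{RMSE}(x,x')=\|x-x'\|_2/\sqrt d$, $\beta=1-\alpha$ and $\tau=1/\mu$. Problem (1) is the case $\mu=\infty$, $\tau=0$, in which a term $\|w-z\|_2^2/(2\tau)$ stands for the constraint $w=z$. The parameters $\alpha,\lambda,\tau$ are fixed rational numbers.

## II. Review

### A. Proximal Step and Penalty Model

Scaling $x,y,W$ by $1/\lambda$ reduces both problems to $\lambda=1$. It leaves $\mu$ unchanged and divides the objective by $\lambda^2$. We take $\lambda=1$ in all lemmas and proofs. Eliminating $W$ gives the objective

$$F(x)=\frac12\|x-y\|_2^2+\sum_p\psi\big((Dx)_p\big),\qquad \psi(z)=\min_w\ \phi(w)+\frac{\|w-z\|_2^2}{2\tau}.$$

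The function $\psi$ is even and nonnegative, and $\psi(0)=0$. We also use the Huber function

$$H_\kappa(t)=\min_w\Big(\kappa|w|+\frac{(w-t)^2}{2\tau}\Big)=\max_{|\xi|\le\kappa}\Big(\xi t-\frac{\tau\xi^2}2\Big). \tag{3}$$

It equals $\kappa|t|$ when $\tau=0$, and $H_\kappa(\tau\xi)=\tau\xi^2/2$ whenever $|\xi|\le\kappa$.

**Proposition II.1** ([3, Lemma 1]; [1] for $\alpha=1$). *Let $\|z\|_\infty>\tau$ and $s_i=\operatorname{sign}(z_i)\max(|z_i|-\tau,0)$. The minimum defining $\psi(z)$ is attained at $w=(1+\alpha\tau/\|s\|_2)\,s$.*

Substituting this $w$ and using $\langle z-s,s\rangle=\tau\|s\|_1$, we obtain

$$\psi(z)=H_1(z_1)+H_1(z_2)-\alpha\|s\|_2-\frac{\alpha^2\tau}2\qquad\text{if }\|z\|_\infty>\tau. \tag{4}$$

Since $F$ is continuous and coercive, it has minimizers. They stay close to the input.

**Lemma II.2.** *The function $\psi$ is $1$-Lipschitz in each coordinate, and every minimizer $x^*$ of $F$ satisfies $\|x^*-y\|_\infty\le4$.*

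*Proof.* The partial derivatives of $\phi$ lie in $[-1,1]$. The Lipschitz property passes to $\psi(z)=\min_h\phi(z-h)+\|h\|_2^2/(2\tau)$. A pixel occurs in at most four scalar differences, so the regularizer is $4$-Lipschitz in $x_p$. If $|x_p-y_p|=a>4$, reducing this distance to $4$ lowers the data term by $(a^2-16)/2>4(a-4)$, and hence lowers $F$. ∎

### B. Complexity Assumptions

A *formula* is a conjunction of $N$ clauses with at most three literals each. By the sparsification lemma [18], the exponential time hypothesis (ETH) says that, for some $\rho>0$, satisfiability cannot be decided in time $O(2^{\rho N})$.

We use Gap-ETH [19], [20] in its bounded-occurrence form, which follows from the usual form by the linear-size reduction of [21]. It asserts that there are constants $\rho,\delta,B>0$ with the following property. Among formulas in which each variable occurs at most $B$ times, no $O(2^{\rho N})$-time algorithm distinguishes satisfiable ones from those in which every assignment violates at least $\delta N$ clauses.

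## III. Proximal Step for $\ell_{1\text{-}2}$ Total Variation

### A. Convex Approximation

We begin with the baseline that the lower bound will match. Let $F_0$ be the objective with $\alpha=0$ and the same $y,\lambda,\mu$. Its minimizer $x^0$ is obtained from a convex quadratic program, and so is computable in polynomial time [22].

**Proposition III.1.** *Every minimizer $x^*$ of $F$ satisfies $\mathrm{RMSE}(x^0,x^*)\le\sqrt8\,\alpha\lambda$.*

*Proof.* Let $W$ be optimal for $x^*$. Choose $Q_p$ with $\|Q_p\|_2\le1$ and $\langle Q_p,W_p\rangle=\|W_p\|_2$. Replacing the $\ell_2$-norm at pixel $p$ by $\langle Q_p,\cdot\rangle$ gives a convex majorant of the objective that touches it at $(x^*,W)$. This point therefore minimizes the majorant. Hence there is $\xi$ with

$$x^*-y+D^\top\xi=0,\qquad W=Dx^*-\tau\xi,\qquad \xi+\alpha Q\in\partial\|W\|_1 .$$

For each scalar difference $j$, we claim that some $\xi'_j\in\partial H_1((Dx^*)_j)$ satisfies $|\xi'_j-\xi_j|\le\alpha|Q_j|$. If $\tau=0$, take $\xi'=\xi+\alpha Q$. If $\tau>0$, then $\xi_j$ is the projection of $(Dx^*)_j/\tau$ onto $[-1,1]-\alpha Q_j$, and we let $\xi'_j$ be its projection onto $[-1,1]$.

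Now $D^\top(\xi'-\xi)\in\partial F_0(x^*)$ has norm at most $\alpha\sqrt{8d}$. The result follows because $F_0$ is $1$-strongly convex. ∎

### B. Pixel Circuits

A *circuit* is a set $R$ of pixels, at distance at least two from the image border, that is partitioned into *cells*. Each cell is spanned by a rooted tree of grid edges. The root is its *source*. All childless vertices have depth $12$ and are called *terminals*. A path from the source to a terminal is a *route*, and a vertex with more than one child is a *switch*. We require three conditions.

- **(C1)** The children of a switch are its two forward neighbors, and neither is a switch. Every other pixel of $R$ has at most one forward neighbor in $R$.
- **(C2)** Every grid edge inside $R$ that is not a tree edge joins terminals of different cells. Such an edge is a *contact*. Each terminal lies in at most two contacts.
- **(C3)** If $p\notin R$ has both forward neighbors in $R$, then neither is a switch, and $p+e_1+e_2\in R$.

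A *selection* $\sigma$ chooses one route in each cell. A terminal is *on* if its route is chosen. A contact is *broken* if exactly one of its ends is on. Let $\mathrm{br}(\sigma)$ count the broken contacts, and call $\sigma$ *consistent* if $\mathrm{br}(\sigma)=0$.

To build circuits, divide the plane into boxes $13(i,j)+\{-2,\dots,10\}^2$. We use the following four routes, written as sequences of unit steps from $(0,0)$.

| Route | Steps | Terminal |
|---|---|---|
| E | $\rightarrow^4\ \uparrow^2\ \rightarrow^6$ | $(10,2)$ |
| N | $\uparrow^4\ \rightarrow^2\ \uparrow^6$ | $(2,10)$ |
| W | $\uparrow^6\ \leftarrow^2\ \downarrow^4$ | $(-2,2)$ |
| S | $\rightarrow^6\ \downarrow^2\ \leftarrow^4$ | $(2,-2)$ |

A *choice tile* is one cell formed by a nonempty subset of these routes. Its terminals are called *ports*, and exactly one of them is on. Facing ports in adjacent boxes form a contact.

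A *junction* occupies a box together with its west and south neighbors. It has three cells:

- source $(-13,0)$, with routes W and $\rightarrow^{12}$;
- source $(0,-13)$, with routes S and $\uparrow^{12}$;
- source $(2,-2)$, with routes W and $\rightarrow^4\uparrow^4\rightarrow^4$.

Two contacts join the terminals $(-1,0)$, $(0,0)$ and $(0,-1)$. The other three terminals are a west, a south and an east port, in the standard positions. The two inner contacts are unbroken exactly when these ports are all on or all off.

```
. . . . t . . . . . . . .      . . . . . . . . . . . . .
. . . . o . . . . . . . .      . . . . . . . . . . . . .
. . . . o . . . . . . . .      . . . . . . . . . . . . .
. . . . o . . . . . . . .      . . . . . . . . . . . . .
o o o . o . . . . . . . .      . . . . . . . . . . . . .
o . o . o . . . . . . . .      . . . . . . . . . . . . .
o . * o o . . . . . . . .      . . o o o . . . . . . . .
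o . o . . . . . . . . . .      . . o . o . . . . . . . .
t . o . . . o o o o o o t      . . o . o . . . o o o o t
. . o . . . o . . . . . .      . . o . o . . . o . . . .
. . s o o o * o o . . . .      o t t . o . . . o . . . .
. . . . . . . . o . . . .      . . t . o . . . o . . . .
. . . . t o o o o . . . .      . . o . s o o o o . . . .
```

*Fig. 1. The choice tile with all four routes (left) and the main box of a junction (right). Sources are marked `s`, terminals `t`, and switches other than sources `*`.*

Consider any arrangement of tiles and junctions in which each port faces either another port or an empty box. In the second case, the port is *free*.

Such an arrangement is a circuit. The last column and top row of a box contain only east ports, north ports and pixels of the two straight junction routes. Together with Fig. 1, this gives (C2). The only pairs in $R$ that differ by $e_1-e_2$ are the children of a switch, the pixels at depths $5$ and $7$ of a route W or S, and the terminals $(-1,0),(0,-1)$ of a junction. This gives (C1) and (C3).

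**Lemma III.2.** *From a formula with $N$ clauses, one can construct in polynomial time an arrangement in a square of side $O(N)$, with one free port on its east side for each variable, such that:*

*(i) The assignments shown at these ports by consistent selections are exactly the satisfying assignments.*

*(ii) If each variable occurs at most $B$ times, then for every selection $\sigma$, some assignment violates at most $2(B+1)\,\mathrm{br}(\sigma)$ clauses.*

*Proof.* We first build a planar network whose edges carry bits. It has *choice nodes* of degree at most three, at which exactly one edge carries $1$. It also has *equality nodes* of degree three, and unconstrained ends.

Choice nodes of degrees one and two give constants and negation. Equality nodes give fan-out. The constraints

$$X+Z+A_1=1,\qquad Y+Z+A_2=1,\qquad A_1+A_2+A_3=1$$

have a Boolean solution $(A_1,A_2,A_3)$ exactly when $Z=\mathrm{NOR}(X,Y)$. The three choice nodes and an equality node for $Z$ form a four-cycle, with the edges $X,Y,Z$ leading outside. Thus NOR has a planar network, and so does XOR, by the usual four-NOR circuit and a negation. Two signals can then cross in the plane by computing $S=X\oplus Y$, $S\oplus X$ and $S\oplus Y$ [13].

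Take an array of constant-size blocks, with one row per variable and one column per clause. A row transmits its variable and has unconstrained ends. A column starts with $0$, takes the OR with each literal of its clause at the corresponding row, and must end with $1$. There are finitely many block types, and we fix a crossing-free grid drawing of each.

Refine this drawing by a constant factor, and regard its grid points as boxes. Reroute the edges near each equality node so that they arrive from the west, south and east, and put a junction there. Put choice tiles at the choice nodes and along the edges.

A two-port tile negates its signal, so the parity of each edge must be corrected. Give each edge a rectangular detour. Its northeast corner has three consecutive boxes in the shape of a junction. Filling them with choice tiles negates the signal, whereas a junction with a free east port preserves it. One of these two options makes the whole edge transmit its bit unchanged. This proves (i).

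For (ii), each broken contact belongs to a node or an edge of the network, which meets at most two blocks. Mark the rows and columns of those blocks. Every unmarked row carries a well-defined value, and we assign the remaining variables arbitrarily. A clause is satisfied if its column and the rows of its variables are unmarked. At most $2(B+1)\,\mathrm{br}(\sigma)$ clauses fail this condition. ∎

### C. Input Image

We now turn a circuit into an image whose minimizers encode consistent selections.

First, define a profile $v_0,\dots,v_{12}>0$ along a route by

$$v_{i-1}-v_i=\tau\xi_i,\qquad \xi_i=\sum_{j=i}^{12}v_j\quad(1\le i\le12),\qquad \xi_1=\frac\alpha4. \tag{5}$$

It is obtained by recursing backward from $v_{12}=1$ and rescaling. Set

$$g=v_0+\xi_1\le\frac{2+\tau}4,\qquad U=9+\tau,\qquad \gamma=\min\Big\{H_{\alpha/4}\Big(\frac{v_{12}}3\Big),\ \frac{v_{12}^2}{144}\Big\}>0 .$$

Let $L=22$ if $\tau=0$, and $L=\lceil 8dU^2/\gamma\rceil$ otherwise. In both cases $L\ge2U\ge18$. Put $M=L+2U+\tau$.

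The *base image* $b$ equals $0$ outside $R$, $M+\beta\tau$ at switches, and $M$ elsewhere in $R$. For a selection $\sigma$, let $u^\sigma$ equal $v_i$ at depth $i$ of each chosen route, and $0$ at all other pixels. Write $x^\sigma=b+u^\sigma$.

Say that two pixels are on the same *side* if both or neither belong to $R$. By (C1) and (C3), each pixel has one of the following four types. We assign a vector $q_p$ to each type.

| Type | Definition | $(Db)_p$ | $q_p$ |
|---|---|---|---|
| flat | $p$ and its forward neighbors are outside $R$ | $0$ | $0$ |
| switch | $p$ and both forward neighbors are in $R$ | $-\beta\tau(1,1)$ | $-\beta(1,1)$ |
| plain | exactly one forward neighbor is on the other side | $(\theta\tau,J)$ | $(\theta,\beta\operatorname{sign}J)$ |
| corner | both forward neighbors are on the other side | $\pm M(1,1)$ | $\pm(1-\alpha/\sqrt2)(1,1)$ |

For a plain pixel, we denote the forward neighbor on the same side by $p'$ and list its coordinate first. Here $|J|\ge M$, and $\theta$ equals $\beta$ if $p'$ is a switch and $0$ otherwise.

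Let $\mathbf 1_{\rm src}$ be the indicator of the sources, and define

$$y^\circ=b+D^\top q+g\,\mathbf 1_{\rm src}.$$

The input $y$ is obtained by rounding $y^\circ$ to dyadic rationals with error at most $\gamma/(8Ud)$ per pixel. Since $\|q\|_\infty\le1$, we have $\|y-b\|_\infty\le5+\tau$. By Lemma II.2, every minimizer satisfies

$$\|x^*-b\|_\infty\le U. \tag{6}$$

Expanding the data term gives

$$F(b+u)=F(b)+G(u)-\langle y-y^\circ,u\rangle,\qquad G(u)=\frac12\|u\|_2^2-g\langle\mathbf 1_{\rm src},u\rangle+\sum_pr_p, \tag{7}$$

where

$$r_p=\psi\big((Db)_p+(Du)_p\big)-\psi\big((Db)_p\big)-\langle q_p,(Du)_p\rangle .$$

The next lemma estimates these remainders.

**Lemma III.3.** *Let $\|u\|_\infty\le U$.*

*(i) At a flat pixel, $r_p\ge0$, with equality if $(Du)_p=0$.*

*(ii) At a switch, put $t=-(Du)_p$. Then $r_p\ge\min_iH_{\alpha/2}(t_i)$. If one coordinate of $t$ equals $\tau\xi$ and the other is nonnegative, then $r_p\le\tau\xi^2/2$.*

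*(iii) At a plain pixel, put $t=u_{p'}-u_p$. Then $r_p\ge H_{\alpha/2}(t)$, with equality if $|t|\le\alpha\tau/2$.*

*(iv) At a corner, put $\Delta=u_{p+e_1}-u_{p+e_2}$. Then $-\alpha\Delta^2/(4L)\le r_p\le0$.*

*Proof.* (i) Here $r_p=\psi((Du)_p)$.

(ii) Expanding the square in the definition of $\psi$ gives

$$\psi\big(\beta\tau(1,1)+t\big)-\beta^2\tau-\beta(t_1+t_2)=\min_w\Big(\phi(w)-\beta(w_1+w_2)+\frac{\|w-t\|_2^2}{2\tau}\Big). \tag{8}$$

Moreover,

$$\phi(w)-\beta(w_1+w_2)\ge\alpha\big(\|w\|_1-\|w\|_2\big)\ge\frac\alpha2\min_i|w_i| .$$

Thus (8) vanishes at $t=0$, and since $\psi$ is even, (8) equals $r_p$. The lower bound follows from (3). If $t_1=\tau\xi$ and $t_2\ge0$, the choice $w=(0,t_2)$ gives the upper bound. The other case is symmetric.

(iii) Let $z=(Db)_p+(Du)_p$, and let $s$ be as in Proposition II.1. Then $z_1=\theta\tau+t$ and $|s_1|\le2U\le L\le|s_2|$, and $z_2$ has the sign of $J$. By (4),

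$$r_p=H_1(z_1)-\frac{\tau\theta^2}2-\theta t-\alpha\big(\|s\|_2-|s_2|\big). \tag{9}$$

We have $\|s\|_2-|s_2|\le s_1^2/(2|s_2|)\le|s_1|/2$. Comparing derivatives on $[0,\infty)$ also shows that

$$H_1(z_1)-\frac\alpha2\max(|z_1|-\tau,0)\ge H_{1-\alpha/2}(z_1).$$

For $|\xi|\le\alpha/2$ we have $|\theta+\xi|\le1-\alpha/2$. Hence (3) gives

$$r_p\ge(\theta+\xi)(\theta\tau+t)-\frac{\tau(\theta+\xi)^2}2-\frac{\tau\theta^2}2-\theta t=\xi t-\frac{\tau\xi^2}2 .$$

Maximizing over $\xi$ proves the bound. If $|t|\le\alpha\tau/2$, then $|z_1|\le\tau$ and $s_1=0$, so (9) equals $H_{\alpha/2}(t)$.

(iv) With $s$ defined in the same way, $s_1$ and $s_2$ have the sign of the entries of $(Db)_p$. Also $|s_i|\ge L$ and $s_1-s_2=\Delta$. By (4),

$$r_p=-\alpha\Big(\|s\|_2-\frac{|s_1+s_2|}{\sqrt2}\Big)=-\frac{\alpha\Delta^2/2}{\|s\|_2+|s_1+s_2|/\sqrt2}.$$

The denominator is at least $2L$. ∎

Let $K$ be the number of cells, and define

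$$P_*=-\frac12\sum_{i=0}^{12}v_i^2-\frac\tau2\sum_{i=1}^{12}\xi_i^2,\qquad T=F(b)+KP_*+\frac\gamma8 .$$

The threshold $T$ can be computed to any fixed accuracy in polynomial time. Summing the local estimates shows that $F$ charges a fixed amount for each broken contact.

**Lemma III.4.** *(i) If $\sigma$ is consistent, then $F(x^\sigma)\le T$.*

*(ii) For every $x$ with $\|x-b\|_\infty\le U$, there is a selection $\sigma$ with*

$$F(x)\ge T+\frac18\|x-x^\sigma\|_2^2+\gamma\Big(\mathrm{br}(\sigma)-\frac12\Big).$$

*Proof.* The rounding term in (7) has magnitude at most $\gamma/8$, so it suffices to estimate $G$. For values $a=(a_0,\dots,a_{12})$ along a route, let

$$P(a)=\frac12\|a\|_2^2-ga_0+\sum_{i=1}^{12}H_{\alpha/4}(a_{i-1}-a_i).$$

Use $\xi=\xi_i\in[0,\alpha/4]$ in (3) for the $i$th term. Since $\sum_i\xi_i(a_{i-1}-a_i)=\xi_1a_0-\sum_{i\ge1}v_ia_i$, we obtain

$$P(a)\ge P_*+\frac12\|a-v\|_2^2,\qquad P(v)=P_* . \tag{10}$$

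(i) Take $u=u^\sigma$ and apply Lemma III.3. Corners contribute $r_p\le0$, and all other pixels outside $R$ contribute $r_p=0$. The $i$th edge of a chosen route has difference $\tau\xi_i$. If its southwest end is plain, it contributes $\tau\xi_i^2/2$. If that end is a switch, the other coordinate of $t$ is $v_{i-1}>0$, so the switch contributes at most $\tau\xi_i^2/2$.

Every other tree edge either leaves a chosen route at a switch, and has just been counted, or has $u=0$ at both ends. Contacts have zero difference because $\sigma$ is consistent. Therefore $G(u^\sigma)\le KP(v)=KP_*$.

(ii) Let $u=x-b$. At each switch, choose a child attaining the minimum in Lemma III.3(ii). Following these choices from the sources defines $\sigma$. Lemma III.3 supplies a separate term $H_{\alpha/2}$ for the chosen edge of each switch, and for each edge in $R$ whose southwest end is plain. These edges include all contacts and all edges of chosen routes. Only corners can have $r_p<0$, and we bound them in three cases.

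- Suppose the corner $p$ is in $R$. Then $r_p\ge-(u_{p+e_1}^2+u_{p+e_2}^2)/36$, and both neighbors lie outside $R$. Together, such corners cost at most $\frac1{18}\sum_{p\notin R}u_p^2$.
- Suppose $p\notin R$ and $\tau=0$. Put $c=p+e_1+e_2$. Since $|\Delta|\le2U\le L$,
$$r_p\ge-\frac\alpha4|u_{p+e_1}-u_c|-\frac\alpha4|u_{p+e_2}-u_c| .$$
By (C3), both edges lie in $R$ and have plain southwest ends. No edge is charged twice, because $c$ determines $p$. The cost is absorbed by replacing $H_{\alpha/2}$ with $H_{\alpha/4}$.
- Suppose $p\notin R$ and $\tau>0$. Together, such corners cost at most $dU^2/L\le\gamma/8$. In this case we simply use $H_{\alpha/2}\ge H_{\alpha/4}$ on the edges.

Applying (10) to each chosen route now gives

$$G(u)\ge KP_*-\frac\gamma8+\frac14\|u-u^\sigma\|_2^2+\sum_{\text{contacts }\{p,p'\}}H_{\alpha/4}(u_p-u_{p'}). \tag{11}$$

At a broken contact, $|u^\sigma_p-u^\sigma_{p'}|=v_{12}$. Hence one of $|u_p-u_{p'}|$, $|u_p-u_p^\sigma|$ and $|u_{p'}-u^\sigma_{p'}|$ is at least $v_{12}/3$, and

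$$H_{\alpha/4}(u_p-u_{p'})+\frac{(u_p-u_p^\sigma)^2+(u_{p'}-u_{p'}^\sigma)^2}{16}\ge\gamma .$$

Each terminal lies in at most two contacts. The last two terms of (11) therefore sum to at least $\frac18\|u-u^\sigma\|_2^2+\gamma\,\mathrm{br}(\sigma)$. The corner loss, the rounding term and the offset in $T$ total at most $3\gamma/8$, which proves the claim. ∎

### D. Lower Bound

Each value $y^\circ_p$ is determined by $b_p$, three of the vectors $q$, and whether $p$ is a source. The number of gray levels is therefore bounded by an absolute constant. Adding a constant to $y$ only translates the minimizers, and $M=40$ when $\tau=0$. After translating and restoring $\lambda$, our inputs thus have the following form.

> **(S)** The image has a bounded number of gray levels, each described by $O(\log d)$ bits. They lie in $[0,50\lambda]$ if $\mu=\infty$, and in $[0,C_{\alpha,\mu}\lambda d]$ otherwise.

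We can now match Proposition III.1.

**Theorem III.5.** *Fix $\alpha\in(0,1]$, $\lambda>0$ and $\mu\in(0,\infty]$. Suppose an algorithm returns, for every input of the form (S), an image $\hat x$ with*

$$\mathrm{RMSE}(\hat x,x^*)\le\frac{\alpha\lambda}{300}$$

*for some global minimizer $x^*$ of $F$. Unless P = NP, it does not run in polynomial time. Under ETH, it does not run in time $2^{o(\sqrt d)}$.*

*Proof.* Take a satisfiable formula and one of its variables $X$. Build the arrangement of Lemma III.2. Extend the free port of $X$ by a path of two-port choice tiles. The path goes east to a separate square of $k\times k$ boxes, sweeps that square row by row, and ends in a free port. The resulting circuit fits in an image of side $13k+O(N)$. Construct $y$ from it.

Every consistent selection of the original arrangement extends uniquely along the path, and the extension depends only on $X$. Thus, for consistent $\sigma$, the restriction of $x^\sigma$ to the square is one of two known patterns.

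These patterns choose different routes in every tile of the square. At least $k(k-2)$ of the tiles have routes W and E, which share only the source. By (5) and the Cauchy–Schwarz inequality, each such tile contributes

$$2\sum_{i=1}^{12}v_i^2\ge\frac2{12}\Big(\frac\alpha4\Big)^2=\frac{\alpha^2}{96}$$

to the squared distance between the patterns. Note that $13\sqrt{96}<128$. Taking $k$ to be a sufficiently large constant multiple of $N$, we ensure that the patterns are at distance at least $\alpha\sqrt d/140$, and that

$$\frac{\alpha\sqrt d}{300}+1<\frac{\alpha\sqrt d}{280}.$$

A consistent selection exists, so $F(x^*)\le T$ by Lemma III.4(i). By (6) and Lemma III.4(ii), there is a selection $\sigma$ with $\mathrm{br}(\sigma)=0$ and $\|x^*-x^\sigma\|_2^2\le4\gamma\le1$. Hence $\|\hat x-x^\sigma\|_2<\alpha\sqrt d/280$. The pattern nearer to $\hat x$ on the square is therefore that of $\sigma$. It reveals the value of $X$ in some satisfying assignment.

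Add this value as a unit clause and repeat with the next variable. At most $3N$ calls, each with $d=O(N^2)$, produce a satisfying assignment. Running this procedure on an arbitrary formula and checking its output decides satisfiability. Both claims follow. ∎

In particular, computing a minimizer of (1) or (2) is strongly NP-hard. For $\alpha=1$, Lemma II.2 has a further consequence. Returning the noisy image unchanged is within $4\lambda$ of every minimizer, which is already the best polynomial-time guarantee up to a constant factor.

## IV. Extensions

An image may have a nearly optimal objective value while being far from every minimizer. In this section, we determine the cost of this weaker goal. Call $x$ *$\varepsilon$-accurate* if

$$F(x)\le\min F+\varepsilon\lambda^2d .$$

### A. Lower Bound for the Objective Value

**Theorem IV.1.** *Fix $\alpha\in(0,1]$, $\lambda>0$ and $\mu\in(0,\infty]$, and consider inputs of the form (S).*

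*(i) For every fixed $\eta\in(0,1)$, finding a $d^{-\eta}$-accurate image is NP-hard.*

*(ii) Under Gap-ETH, there is $c>0$ such that no algorithm, given $y$ and $\varepsilon$, finds an $\varepsilon$-accurate image in time $2^{c/\varepsilon}d^{O(1)}$.*

*Proof.* By (6) and Lemma III.4, $\min F\le T$ if a consistent selection exists. If every selection breaks at least $h\ge1$ contacts, then $\min F\ge T+\gamma h/2$. The objective value of an $\varepsilon$-accurate image distinguishes these cases whenever

$$\varepsilon d\le\gamma h/4 . \tag{12}$$

(i) Place $k^2$ separated copies of the arrangement of Lemma III.2 in a square, so that $d=O(k^2N^2)$. If the formula is unsatisfiable, every selection breaks a contact in each copy, so we may take $h=k^2$. For $\varepsilon=d^{-\eta}$, condition (12) holds with some $k=N^{O(1/\eta)}$.

(ii) Use one copy for a Gap-ETH instance, so that $d=O(N^2)$. In the unsatisfiable case, Lemma III.2(ii) allows $h=\lceil\delta N/(2B+2)\rceil$. Thus (12) holds for $\varepsilon=c_1/N$, where $c_1>0$ is a constant. The stated running time with $c<\rho c_1$ would contradict Gap-ETH. ∎

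### B. Nearly Matching Algorithm

The standard strip decomposition of Baker [15] and of Hochbaum and Maass [16] shows that the exponent in Theorem IV.1(ii) is tight up to a logarithm.

**Proposition IV.2.** *For every rational $y$ and $0<\varepsilon\le1/2$, an $\varepsilon$-accurate image can be found in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length.*

*Proof.* Let $k=\lceil38/\varepsilon\rceil$. Restrict each $x_p-y_p$ to the $8k+1$ multiples of $1/k$ in $[-4,4]$. By Lemma II.2, rounding a minimizer toward $y$ gives such an image and increases $F$ by at most $4d/k$.

Delete the terms $\psi((Dx)_p)$ in rows $k,2k,\dots$. There are at most $d/k$ of them, and each varies by at most $32$ over the allowed images. The remaining objective splits into strips of at most $k$ rows.

Minimize each strip by dynamic programming, scanning it column by column and storing the last $k$ pixel values. This takes $d\,k^{O(k)}$ operations in total. Evaluating each term to accuracy $1/k$ adds an error of at most $2d/k$. The total error is at most $38d/k\le\varepsilon d$. ∎

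## V. Conclusion

We have shown that the tractability of the $\ell_{1\text{-}2}$ proximal step does not survive composition with the image gradient, and that no quadratic penalty restores it. Unless P = NP, convex TV denoising approximates the nonconvex minimizer as well as any polynomial-time method does in the worst case, up to a factor independent of $\alpha$, $\lambda$ and $\mu$. The objective value can be approximated to any fixed accuracy per pixel, but under Gap-ETH the cost is exponential in the inverse accuracy.

Several questions remain. The constants $1/300$ and $\sqrt8$ have not been optimized, and a logarithm separates the two exponents in Section IV. For finite $\mu$, our images have contrast proportional to $\lambda d$, and we do not know whether bounded contrast suffices, as it does for (1). Finally, our bounds concern global minimizers, and they leave open the complexity of reaching a critical point.
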